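# STABILITY OF LAGRANGE MULTIPLIERS AND SANDWICHES FOR CONVEX RELATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We ask what remains of the multiplier and sandwich theorems for convex relations when the inequality in the hypothesis holds only up to a norm error $\varepsilon$. Let the values lie in an infinite-dimensional Banach lattice of finite cotype, and let Slater's condition hold with fixed bounds. Then there are multipliers whose error tends uniformly to zero with $\varepsilon$ if and only if the constraint space is $B$-convex. For values in an infinite-dimensional $L_p$, $p<\infty$, the best error has order $\varepsilon^{1/(n+1)}$ for $n$ constraints, and $(\log 1/\varepsilon)^{-1/2}$ for constraints in an infinite-dimensional Hilbert space. For the same values, if Slater's condition is weakened to a fixed bound for lower semi-continuity, stability survives only with finitely many constraints.

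## Introduction.

Borwein [5] proved a Lagrange multiplier theorem and a sandwich theorem for convex relations with values in an order complete space, extending results on convex operators such as [19]. His constraint qualifications are topological, but his inequalities are exact. We ask whether the inequalities may also be read topologically.

Let $F$ take values in a Banach lattice $Y$, and $H$ in a Banach space $Z$. Suppose that $F(x)\ge\mu$ holds up to an error of norm $\varepsilon$ whenever $0\in H(x)$. Is there an operator $T$ such that $F(x)+TH(x)\ge\mu$ holds for all $x$, up to an error which is uniformly small with $\varepsilon$?

In $L_1$ of a probability space, the hypothesis says that the expected amount by which any feasible decision beats the benchmark $\mu$ is at most $\varepsilon$. Different decisions may win in different scenarios, so the errors need have no small upper bound. The question is therefore not answered by the exact theorem. Nor is it answered by the $\varepsilon$-subgradients of [5, §4], whose error is one fixed positive element.

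Assume Slater's condition with fixed bounds, and let $Y$ be infinite-dimensional and of finite cotype. Then the answer is yes exactly when $Z$ is $B$-convex (Theorems 3.1 and 3.2). We find the order of the error when $Z$ is infinite-dimensional and has a best type, and when $Z$ is finite-dimensional and $Y=L_p$. Sandwiches and subgradients are treated in Theorems 3.3 and 4.1.

The remark after Proposition 2.2 of [5] singles out strongly open constraints, of which Slater's are the model, among the open ones. The exact theorem holds equally for both kinds. Stability in $L_p$ does not (Theorem 4.2).

We know of no earlier treatment of this question. Stability of other lattice properties is studied in [3] and [15]. Nontrivial type is known to govern approximate convexity and Helly's theorem without dimension ([1], [6], [9]). As in that circle of ideas, we use Maurey's sampling method [16]. Other borrowed ideas are credited where they occur.

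## 1.

Throughout, $Z\neq0$ is a real Banach space with closed unit ball $B_Z$. The space $Y$ is an order complete real Banach lattice with positive cone $Y_+$. We write
$$y\ge_\varepsilon y'\quad\text{if}\quad \|(y'-y)^+\|\le\varepsilon .$$
An inequality between sets is to hold for all of their elements. A relation $K:Z\to Y$ is *convex* if its graph $\operatorname{Gr}K$ is convex.

Consider the conditions
$$\text{there is } e\in Y_+ \text{ with } \|e\|\le1 \text{ and } e\in K(z) \text{ for all } z\in B_Z, \tag{1.1}$$
$$K(0)\ge_\varepsilon 0. \tag{1.2}$$
The first is Slater's condition, normalized and expressed through the perturbation relation (see Theorem 3.2). A bounded linear operator $T:Z\to Y$ is a *$\delta$-minorant* of $K$ if
$$\|(Tz-y)^+\|\le\delta\max(1,\|z\|)\qquad\text{for all }(z,y)\in\operatorname{Gr}K. \tag{1.3}$$
Let $m(\varepsilon)=m_{Z,Y}(\varepsilon)$ be the infimum of those $\delta$ for which every convex $K$ satisfying (1.1) and (1.2) has a $\delta$-minorant. The pair $(Z,Y)$ is *stable* if $m(\varepsilon)\to0$ as $\varepsilon\to0$. We always take $0<\varepsilon\le\frac12$ and put
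$$M=\lceil\log_2(1/\varepsilon)\rceil .$$

The lattice $Y$ is *$p$-convex*, respectively *$q$-concave*, if for all finite families
$$\Big\|\Big(\sum|y_i|^p\Big)^{1/p}\Big\|\le\Big(\sum\|y_i\|^p\Big)^{1/p},\qquad\text{respectively}\qquad \Big(\sum\|y_i\|^q\Big)^{1/q}\le\Big\|\Big(\sum|y_i|^q\Big)^{1/q}\Big\|.$$
Here $1\le p\le q<\infty$. Every $Y$ is $1$-convex, and $L_p$ is both $p$-convex and $p$-concave. A lattice has finite cotype exactly when it is $q$-concave for some $q$ under an equivalent lattice norm. Such a renorming changes $m$ by a bounded factor. A $q$-concave lattice has order continuous norm, so its order intervals are weakly compact. See [12] and [14] for these facts.

For a sublinear $P:Z\to Y$, let $\partial P$ be the set of linear $T$ with $T\le P$. By the Hahn–Banach–Kantorovich theorem, for each $z$ some $T\in\partial P$ has $Tz=P(z)$.

With independent random signs, put
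$$\beta_k=\beta_k(Z)=\sup\Big\{\mathbb E\Big\|\frac1k\sum_{i=1}^k\pm z_i\Big\| : z_i\in B_Z\Big\}.$$
The sequence $k\beta_k$ is nondecreasing and starts at $1$.

The space $Z$ has *type* $r\in[1,2]$ if $\mathbb E\|\sum\pm z_i\|\le C(\sum\|z_i\|^r)^{1/r}$ for some $C$. In that case $\beta_k\le Ck^{1/r-1}$. Let $s(Z)$ be the supremum of such $r$. The space is *$B$-convex* if $s(Z)>1$, or equivalently if it does not contain the spaces $\ell_1^k$ uniformly.

We use two theorems about infinite-dimensional $Z$.

**(A)** ([13]) Let $s=s(Z)$. For each $N$ there are $x_1,\dots,x_N\in B_Z$ with $\|\sum\lambda_ix_i\|\ge\frac12(\sum|\lambda_i|^s)^{1/s}$. In particular,
$$\Big\|\sum\lambda_ix_i\Big\|\ge\tfrac12N^{1/s-1}\sum|\lambda_i|. \tag{1.4}$$

**(B)** ([8], [17]) If $Z$ is $B$-convex, there is a constant $D$ with the following property. For each $k$ there are operators $U:\ell_2^k\to Z$ and $V:Z\to\ell_2^k$ with $VU=I$, $\|U\|\le1$ and $\|V\|\le D$.

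Finally we reduce to bounded domains. Given a convex $K$ satisfying (1.1) and (1.2), let
$$G_K=\operatorname{co}\{(z,y)/\max(1,\|z\|) : (z,y)\in\operatorname{Gr}K\}.$$
Then $B_Z\times\{e\}\subset G_K\subset B_Z\times Y$. Each point of $G_K$ is a multiple, by a number in $(0,1]$, of a point of $\operatorname{Gr}K$. Hence
$$y\ge_\varepsilon0\quad\text{if }(0,y)\in G_K. \tag{1.5}$$
For $z\ne0$, take the convex combination of $(z,y)\in G_K$ and $(-z/\|z\|,e)$ whose first coordinate is zero. This gives
$$y+\|z\|e\ge_{2\varepsilon}0\quad\text{for all }(z,y)\in G_K. \tag{1.6}$$
A bounded operator $T$ with $y\ge_\delta Tz$ on $G_K$ is a $\delta$-minorant of $K$.

## 2. Properties of approximate minorants.

We first reduce the construction of operators to a scalar problem. Given $e\in Y_+$ and finitely many $y_t\in Y$, put $u=e+\sum|y_t|$. We identify the ideal generated by $u$ with $C(\Omega)$, where $\Omega$ is compact and extremally disconnected and $u$ is the constant $1$. If $P$ is sublinear and $P(z)\le c\|z\|e$, then $P$ takes values in this ideal. For $\omega\in\Omega$ we write $P_\omega(z)=P(z)(\omega)$.

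**PROPOSITION 2.1.** *Let $Y$ be $q$-concave, let $P$ be sublinear with $P(z)\le c\|z\|e$, and let $G\subset Z\times Y$. Suppose that for each finite family $(z_t,y_t)$ in $G$, and each probability $\pi$ on its indices, there are $b_t$ and $\Phi\ge0$ in $C(\Omega)$ such that*

(i) $\max_t\|b_t-y_t\|+\|\Phi\|\le\delta$;

(ii) *for each $\omega$, some $\xi\in\partial P_\omega$ satisfies $\|(\xi(z_t)-b_t(\omega))^+\|_{L_q(\pi)}\le\Phi(\omega)$.*

*Then some $T\in\partial P$ satisfies $y\ge_\delta Tz$ for all $(z,y)\in G$.*

PROOF. Since order intervals are weakly compact, the convex set $\partial P$ is compact for pointwise weak convergence. The functions $T\mapsto\|(Tz-y)^+\|$ are convex and lower semi-continuous on it. By compactness and the minimax theorem, it is enough to show for each finite family and each $\pi$ that
$$\inf_{T\in\partial P}\mathbb E_\pi\|(Tz_t-y_t)^+\|\le\delta. \tag{2.1}$$

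Fix $\eta>0$. For each $\omega$, the functionals $z\mapsto(Tz)(\omega)$ with $T\in\partial P$ form a convex set with support function $P_\omega$. They are therefore weak\* dense in $\partial P_\omega$. By (ii), some $T\in\partial P$ satisfies
$$\big(\mathbb E_\pi((Tz_t-b_t)^+)^q\big)^{1/q}<\Phi+\eta u$$
at $\omega$, and hence on a clopen neighbourhood of $\omega$.

Patch such operators along a finite clopen partition of $\Omega$. We obtain one $T\in\partial P$ for which the inequality holds everywhere. By $q$-concavity,
$$\mathbb E_\pi\|(Tz_t-b_t)^+\|\le\|\Phi\|+\eta\|u\|.$$
Now (i) gives (2.1). ∎

The next result is an approximate Mazur–Orlicz theorem which does not involve the dimension of $Z$.

**PROPOSITION 2.2.** *Let $Y$ be $q$-concave. Let $P$ be sublinear with $P(z)\le\|z\|e$, where $e\ge0$ and $\|e\|\le1$. Let $G\subset B_Z\times Y$ be convex, and suppose that*
$$y+P(-z)\ge_{2\varepsilon}0\qquad\text{for all }(z,y)\in G.$$
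*Then some $T\in\partial P$ satisfies $\|(Tz-y)^+\|\le Cq\beta_M$ on $G$, where $C$ is an absolute constant.*

PROOF. Fix a finite family, a probability $\pi$ and an integer $N\ge1$. Put $b_t=y_t\vee(-P(-z_t))$. Then $b_t\ge-e$ and $\|b_t-y_t\|\le2\varepsilon$.

For $J=(t_1,\dots,t_k)$, let $z_J$ and $b_J$ be the averages of the $z_{t_i}$ and of the $b_{t_i}$, and put
$$w_J=(b_J+P(-z_J))^- .$$
Then $w_J\le2e$. Since $G$ is convex and $b_t\ge y_t$, we also have $\|w_J\|\le2\varepsilon$. Thus
$$W=\sum_{k=1}^N\mathbb E_{\pi^k}w_J$$
has norm at most $\tau=2N\varepsilon$.

Evaluate all elements of $C(\Omega)$ at a fixed $\omega$. Let $\Delta$ be the minimum over $\xi\in\partial P_\omega$ of the left side of (ii), and suppose $\Delta>0$. By minimax there are numbers $\varphi_t\ge0$, with $\|\varphi\|_{L_{q'}(\pi)}\le1$ for the conjugate exponent $q'$, such that
$$\Delta=-P_\omega(-\mathbb E_\pi\varphi_tz_t)-\mathbb E_\pi\varphi_tb_t .$$
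Let $h=\mathbb E_\pi\varphi\in(0,1]$, and let $\nu$ be the probability $\varphi\pi/h$.

Draw $J$ from $\nu^k$, where $k\le N$. By symmetrization, the expected distance from $z_J$ to its mean is at most $2\beta_k$. Since $P_\omega$ has Lipschitz constant at most $e$,
$$\Delta/h\le2\beta_ke+\mathbb E_{\nu^k}w_J .$$
Hölder's inequality gives
$$\mathbb E_{\nu^k}w_J\le h^{-k}(\mathbb E_{\pi^k}w_J^q)^{1/q}\le h^{-k}(2e)^{1-1/q}W^{1/q}\le2h^{-k}\tau^{1/q}(e+W/\tau).$$

We now fit the sample size to $h$. Choose $j\ge1$ with $2^{-j}<h\le2^{1-j}$, and take $k=\lceil N/j\rceil$. Then
$$h^{1-k}\le2^N,\qquad h\beta_k\le2^{1-j}(N/k)\beta_N\le j2^{1-j}\beta_N\le\beta_N .$$
So (ii) holds at every $\omega$ with
$$\Phi=2\beta_Ne+2^{N+1}\tau^{1/q}(e+W/\tau).$$
Proposition 2.1 therefore applies with
$$\delta=2\varepsilon+2\beta_N+2^{N+2}(2N\varepsilon)^{1/q}.$$

Take $N=\lceil M/(4q)\rceil$. Then $\beta_N\le4q\beta_M$. Since $\varepsilon\le2^{1-M}$, the other two terms are at most an absolute multiple of $2^{-M/(2q)}$, and $2^{-M/(2q)}\le2q/M\le2q\beta_M$. ∎

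In finite dimensions we need a sharper tool. The fractional Helly theorem [10] bounds the proportion of inequalities that must be discarded from a system by a multiple of the $(n+1)$-st root of the proportion of inconsistent $(n+1)$-tuples. We obtain an $n$-th root from a hypothesis on all subsystems. The use of centerpoints together with a fixed point comes from the regression depth theorem [2]. The counting step is a form of the selection lemma of [4].

**PROPOSITION 2.3.** *Let $\xi(z_t)\le b_t$, $t\in I$, be a finite system of inequalities for a linear functional $\xi$ on $\mathbb R^n$, and let $\pi$ be a probability on $I$. For each $J=(t_0,\dots,t_n)$ with $0\in\operatorname{co}\{z_{t_i}\}$, fix convex weights $\lambda^J$ with $\sum\lambda^J_iz_{t_i}=0$. Call such a $J$ bad if $\sum\lambda^J_ib_{t_i}<0$. Suppose that*
$$\pi^{n+1}\{J\in E^{n+1}:J\text{ is bad}\}\le\alpha\,\pi(E)\qquad\text{for all }E\subset I. \tag{2.2}$$
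*Then some $\xi$ satisfies all the inequalities outside a set of probability at most $C_n\alpha^{1/n}$, where $C_n$ depends only on $n$.*

PROOF. Choose $\eta>0$ so small that each inconsistent subsystem remains inconsistent when $\eta$ is added to its right sides. Put
$$\theta_t(\xi)=\min\big(1,(\xi(z_t)-b_t)^+/\eta\big),\qquad \nu_\xi=\theta(\xi)\,\pi .$$
We may assume that $\nu_\xi$ is never zero, since otherwise we are done.

Let $\Gamma(\xi)$ be the set of points $c$ such that every closed half-space containing $c$ carries points $z_t$ of total $\nu_\xi$-mass at least $\nu_\xi(I)/(n+1)$. This set is nonempty by the centerpoint theorem [18]. It is convex, and it lies in the convex hull of the $z_t$ with $\theta_t(\xi)>0$. The graph of $\Gamma$ is closed. Indeed, $\nu_\xi$ is continuous in $\xi$, and a closed half-space can be enlarged slightly without acquiring another $z_t$.

Apply Kakutani's fixed point theorem on $\{|\xi|\le R\}\times\operatorname{co}\{z_t\}$, where $|\cdot|$ is the Euclidean norm. We obtain $\xi$ and $c\in\Gamma(\xi)$ such that $\xi$ minimizes $\xi'(c)$ over $|\xi'|\le R$. Thus
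$$-R|c|=\xi(c)\ge\min_tb_t .$$
If $R$ is large, then $c$ is so near $0$ that every convex hull of points $z_t$ which contains $c$ also contains $0$. Fix such an $R$, and write $\nu=\nu_\xi$.

Draw $N$ points independently from $\nu/\nu(I)$. Suppose that their convex hull misses $c$. Its nearest point $c'$ to $c$ is then determined by $n$ of the points. The remaining points lie in the open half-space $\langle z-c,c'-c\rangle>0$, which has probability at most $n/(n+1)$. So the hull misses $c$ with probability at most
$$\binom Nn\Big(\frac n{n+1}\Big)^{N-n}.$$
This is at most $\frac12$ for a suitable $N=N(n)$. By Carathéodory's theorem, a random $(n+1)$-tuple has $c$ in its convex hull with probability at least $c_n=\frac12\binom N{n+1}^{-1}$.

Such a tuple has $0$ in its convex hull, and $\xi$ violates each of its inequalities. Hence it is bad. Using (2.2) on the level sets of $\theta$, we find
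$$c_n\nu(I)^{n+1}\le\mathbb E_{\pi^{n+1}}\big[1_{\rm bad}\min_i\theta_{t_i}\big]\le\alpha\int_0^1\pi\{\theta>x\}\,dx=\alpha\,\nu(I).$$
Therefore $\pi\{\theta=1\}\le\nu(I)\le(\alpha/c_n)^{1/n}$. Outside this set $\xi(z_t)<b_t+\eta$, so the remaining subsystem is consistent. ∎

From now on $C_n$ and $c_n$ denote positive constants depending only on $n$, which may change from line to line.

**PROPOSITION 2.4.** *If $\dim Z=n$, and $Y$ is $p$-convex and $q$-concave, then $m(\varepsilon)\le C_n\varepsilon^{p/(p+nq)}$.*

PROOF. Let $K$ satisfy (1.1) and (1.2). Take an Auerbach basis $a_1,\dots,a_n$ of $Z$, so that the $a_i$ and the coordinate functionals $a_i^*$ all have norm one. We apply Proposition 2.1 to $G_K$ and
$$P(z)=2\sum|a_i^*(z)|\,e .$$

Given a finite family and $\pi$, adjoin the $2n$ points $(\pm a_i,e)$. Let $\tilde\pi$ give mass $1/(4n)$ to each new index and mass $\pi_t/2$ to each old one. Put $y_t'=y_t\vee(-e)$. By (1.6), $\|y'_t-y_t\|\le2\varepsilon$.

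Fix weights $\lambda^J$ as in Proposition 2.3, independently of $\omega$. Put
$$w_J=\Big(\sum_i\lambda_i^Jy'_{t_i}\Big)^-,$$
with $w_J=0$ if $0\notin\operatorname{co}\{z_{t_i}\}$. Then $w_J\le e$, and $\|w_J\|\le\varepsilon$ by (1.5). For a number $\tau\ge1$, define
$$g_t=\Big(\sum_{i=0}^n\mathbb E_{\tilde\pi^{n+1}}[\,w_J^p\mid t_i=t\,]\Big)^{1/p},\qquad b_t=y'_t+(e\wedge\tau g_t).$$
By $p$-convexity, $\|g_t\|\le(n+1)\varepsilon$.

Evaluate at $\omega$. If $J$ is bad for the system $\xi(z_t)\le b_t$, then $w_J>e\wedge\tau g_{t_i}$ for some $i$. Since $w_J\le e$, this means that $w_J>\tau g_{t_i}$. Given $t_i$, the last event has probability at most $\tau^{-p}$ by Markov's inequality. So (2.2) holds for $\tilde\pi$ with $\alpha=(n+1)\tau^{-p}$.

We obtain $\xi$ satisfying the system outside a set of $\tilde\pi$-measure at most $\rho=C_n\tau^{-p/n}$. Suppose that $\rho<1/(4n)$. Then $\xi$ satisfies all the adjoined inequalities. Hence $|\xi(a_i)|\le2e$, that is, $\xi\in\partial P_\omega$. On the exceptional set, $\xi(z_t)-b_t\le(2n+1)e$. Thus (ii) holds with $\Phi=(2n+1)(2\rho)^{1/q}e$, and (i) holds with
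$$\delta=2\varepsilon+(n+1)\tau\varepsilon+C_n\tau^{-p/(nq)} .$$
The choice $\tau=\varepsilon^{-nq/(p+nq)}$ gives the required bound.

If instead $\rho\ge1/(4n)$ for this $\tau$, then $\varepsilon^{p/(p+nq)}\ge c_n$. In that case it suffices to note that $T=0$ is a $2$-minorant, by (1.6). ∎

The lower bounds for $m$ all come from one construction. For $N=2$ it is an arrangement of rows and columns, similar to those used to build gaps in [7].

Call $z_1,\dots,z_N\in B_Z$, with $N\ge2$, *$\kappa$-spread* if $\sum z_i=0$ and
$$\Big\|\sum\lambda_iz_i\Big\|\ge\kappa\sum|\lambda_i-\bar\lambda|\qquad\text{for all }\lambda\in\mathbb R^N,$$
where $\bar\lambda$ is the mean of the $\lambda_i$. Necessarily $\kappa\le1$.

**PROPOSITION 2.5.** *Let $z_1,\dots,z_N$ be $\kappa$-spread, and let $0<\gamma\le1$. Let $\Sigma\subset\{1,\dots,d\}^N$ be a set of words, any two of which differ in more than $3\gamma N/\kappa$ places. Let $u_\sigma\in Y_+$, $\sigma\in\Sigma$, be disjoint, with $\|u_\sigma\|\le\varepsilon$ and with sum $e$ of norm one. Put*
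$$e_{ia}=\sum_{\sigma_i=a}u_\sigma,\qquad y_{ia}=e-(1+\gamma)e_{ia}.$$
*Let $\operatorname{Gr}K$ be the convex hull of $B_Z\times\{e\}$ and the points $(z_i,y_{ia})$.*

(a) *$K$ satisfies (1.1) and (1.2).*

(b) *Let $T$ be linear, and put $v_{ia}=Q_{ia}(Tz_i-y_{ia})^+$, where $Q_{ia}$ is the projection onto the band generated by $e_{ia}$. Then*
$$\sum_{i,a}v_{ia}\ge N\gamma e. \tag{2.3}$$
*If $Y$ is $p$-convex, some $v_{ia}$ therefore has norm at least $\gamma d^{-1/p}$.*

PROOF. (a) Only (1.2) needs proof. Write a point $(0,y)$ of the graph as a convex combination, with weights $\lambda_{ia}$ on the points $(z_i,y_{ia})$. Put $\Lambda_\sigma=\sum_i\lambda_{i\sigma_i}$. Then
$$y=\sum_\sigma\big(1-(1+\gamma)\Lambda_\sigma\big)u_\sigma,\qquad \Big\|\sum_i\lambda_{i\sigma_i}z_i\Big\|\le1-\Lambda_\sigma .$$
Every coefficient of $y$ is at least $-\gamma$. It suffices to show that at most one is negative.

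Suppose that the coefficient at $\sigma$ is negative. Then $\Lambda_\sigma>\frac12$ and $1-\Lambda_\sigma<\gamma\Lambda_\sigma$. Hence
$$\sum_i|\lambda_{i\sigma_i}-\Lambda_\sigma/N|\le\gamma\Lambda_\sigma/\kappa .$$
Suppose that the coefficient at $\sigma'\ne\sigma$ is also negative, and let $E$ be the set of places where the two words differ. Then $\sum_{i\in E}\lambda_{i\sigma_i}\le1-\Lambda_{\sigma'}<\gamma$. It follows that
$$|E|\Lambda_\sigma/N\le\gamma+\gamma\Lambda_\sigma/\kappa .$$
Thus $|E|\le3\gamma N/\kappa$, contrary to hypothesis.

(b) Let $Q$ project onto the band generated by $e$. Since $Q_{ia}y_{ia}=-\gamma e_{ia}$, we have
$$\sum_av_{ia}\ge QTz_i+\gamma e .$$
Summing over $i$ gives (2.3). For some $i$, the $d$ disjoint elements $v_{ia}$ then have a sum of norm at least $\gamma$. The last claim follows. ∎

## 3. The stable multiplier and sandwich theorems.

**THEOREM 3.1.** (Modulus of stability) *Let $Y$ be $q$-concave.*

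(a) *$m(\varepsilon)\le Cq\beta_M(Z)$, where $C$ is absolute.*

(b) *Let $Y$ be infinite-dimensional. Then $(Z,Y)$ is stable if and only if $Z$ is $B$-convex. If $Z$ is also infinite-dimensional and $s=s(Z)$, then*
$$m(\varepsilon)\ge c\,(qM)^{1/s-1},$$
*where $c>0$ is absolute. If moreover $Z$ has type $s$, then $m(\varepsilon)$ has exact order $(\log1/\varepsilon)^{1/s-1}$.*

(c) *Let $\dim Z=n$. If $Y$ is an infinite-dimensional $L_p$, $1\le p<\infty$, then*
$$c_n\varepsilon^{1/(n+1)}\le m(\varepsilon)\le C_n\varepsilon^{1/(n+1)}.$$
*If $Y$ is any $p$-convex and $q$-concave lattice, then $m(\varepsilon)\le C_n\varepsilon^{p/(p+nq)}$. For each $n$, $p$ and $q$, some such lattice attains this order.*

PROOF. (a) By (1.6), Proposition 2.2 applies to $G_K$ and $P(z)=\|z\|e$.

(b) By (a), if $Z$ has type $r$ then $m(\varepsilon)=O(M^{1/r-1})$. So only the lower bound remains. Note that for $s=1$ it excludes stability.

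Put $N=\lceil8q\ln(1/\varepsilon)\rceil$. Take $x_i$ as in (1.4), with mean $\bar x$. The vectors $z_i=\frac12(x_i-\bar x)$ are $\kappa$-spread with $\kappa=\frac14N^{1/s-1}$.

Let $\Sigma$ be a maximal set of binary words of length $N$ whose mutual distances exceed $N/4$. By Hoeffding's inequality, a ball of radius $N/4$ contains at most $2^N\exp(-N/8)$ words. Hence $|\Sigma|\ge\exp(N/8)$.

Since $Y$ is infinite-dimensional, it contains disjoint positive elements $u_\sigma$, $\sigma\in\Sigma$, of equal norm and with sum of norm one. By $q$-concavity,
$$\|u_\sigma\|\le|\Sigma|^{-1/q}\le\varepsilon .$$
Proposition 2.5, with $d=2$, $\gamma=\kappa/12$ and $p=1$, gives $m(\varepsilon)\ge\kappa/24$.

(c) The upper bounds are Proposition 2.4. For the lower bounds, let $N=n+1$ and take an Auerbach basis $a_1,\dots,a_n$. The vectors $a_1/n,\dots,a_n/n$ and $-\sum a_i/n$ are $\kappa$-spread with $\kappa=1/(2nN)$. If $\gamma=\kappa/(4N)$, then Proposition 2.5 allows $\Sigma=\{1,\dots,d\}^N$.

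In $L_p$, take disjoint positive $u_\sigma$ of norm $d^{-N/p}$. We obtain $m(\varepsilon)\ge\gamma d^{-1/p}$ whenever $d^{-N/p}\le\varepsilon$. Now choose $d=\lceil\varepsilon^{-p/N}\rceil$.

For general $p\le q$, let $Y_d$ be the space of functions on $\Sigma$ with the norm
$$\|y\|=\Big(\frac1{Nd}\sum_{i,a}A_{ia}(y)^q\Big)^{1/q}. \tag{3.1}$$
Here $A_{ia}(y)$ is the $L_p$-norm of $y$ for the uniform probability on the slice $\{\sigma_i=a\}$. The $\ell_q$-sum $Y$ of the spaces $Y_d$ is $p$-convex and $q$-concave.

Let $u_\sigma\in Y_d$ be the indicator function of $\sigma$. It has norm $d^{-1/q-n/p}$, and $\|e\|=1$. Averaging (2.3) over $\Sigma$ shows that some $v_{ia}$ has mean at least $\gamma$ on its slice. That element has norm at least $\gamma(Nd)^{-1/q}$. Now choose $d=\lceil\varepsilon^{-pq/(p+nq)}\rceil$. ∎

In particular, let $Z$ be an infinite-dimensional $L_r$ with $1<r<\infty$. Then the order in (b) is $(\log1/\varepsilon)^{-\min(1/2,\,1-1/r)}$.

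**THEOREM 3.2.** (Lagrange multipliers) *Let $X$ be a real vector space. Let $F:X\to Y$ and $H:X\to Z$ be convex relations, let $\mu\in Y$, and let $r,R>0$. Suppose that for some $x_0\in X$ and $y_0\in F(x_0)$,*
$$rB_Z\subset H(x_0),\qquad \|(y_0-\mu)^+\|\le R .$$
*Suppose also that $F(x)\ge_{\varepsilon R}\mu$ whenever $0\in H(x)$. Then for each $\delta>m(\varepsilon)$ there is a bounded linear $T:Z\to Y$ with*
$$\|(\mu-y-Tz)^+\|\le\delta R\max(1,\|z\|/r)\qquad(x\in X,\ y\in F(x),\ z\in H(x)).$$
*No smaller number can replace $m(\varepsilon)$, even when $F$ is a linear operator.*

PROOF. The convex relation
$$K(z)=R^{-1}\big(FH^{-1}(rz)-\mu\big)+Y_+$$
satisfies (1.2). It satisfies (1.1) with $e=(y_0-\mu)^+/R$. If $T_0$ is a $\delta$-minorant of $K$, take $T=-(R/r)T_0$.

Conversely, let $K$ satisfy (1.1) and (1.2). On $X=\mathbb R\times Z\times Y$, put $F(\theta,z,y)=y$. Put $H(\theta,z,y)=z+\theta B_Z$ on the convex hull of $\{0\}\times\operatorname{Gr}K$ and $(1,0,e)$, and let $H$ be empty elsewhere. Then $FH^{-1}=K$. The hypotheses hold with $x_0=(1,0,e)$, $\mu=0$ and $r=R=1$. ∎

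For sandwiches we keep the feature of [5, Theorem 3.2] that each relation need be regular in only one of two variables. Products carry the maximum norm.

**THEOREM 3.3.** (Sandwich theorem) *Let $X=X_1\times X_2$ be a Banach space, and let $H_1,H_2:X\to Y$ be convex relations with $H_1(x)\ge_\varepsilon H_2(x)$ for all $x$. Suppose that, for some $e\ge0$ with $\|e\|\le1$,*

(i) *$H_1(x_1,0)$ meets $e-Y_+$ whenever $\|x_1\|\le1$;*

(ii) *$H_2(0,x_2)$ meets $-e+Y_+$ whenever $\|x_2\|\le1$.*

*Then for each $\delta>3m_{X\times\mathbb R,Y}(\varepsilon)$ there is a continuous affine $A:X\to Y$ with*
$$H_1(x)\ge_{\delta(x)}Ax\ge_{\delta(x)}H_2(x),\qquad \delta(x)=\delta\max(1,\|x\|),\quad x\in X .$$

*Now let $X_2=0$, and let $Y$ be infinite-dimensional and $q$-concave. Then the best possible $\delta$ tends to zero with $\varepsilon$ exactly when $X$ is $B$-convex. If $Y=L_p$ and $\dim X=n$, its order is $\varepsilon^{1/(n+2)}$.*

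PROOF. Put $Z=X\times\mathbb R$. Let $G$ be the convex hull of the points $((x,1),y)$ with $y\in H_1(x)+Y_+$, and the points $((-x,-1),-y)$ with $y\in H_2(x)-Y_+$.

If $(0,y)\in G$, then $2y\in H_1(x)-H_2(x)+Y_+$ for some $x$. Hence $y\ge_\varepsilon0$. By (i) and (ii), $G$ contains $(z,e)$ for each $z$ in the convex hull of
$$B_{X_1}\times\{0\}\times\{1\}\quad\text{and}\quad\{0\}\times B_{X_2}\times\{-1\}.$$
This hull contains $\frac13B_Z$. So $K(z)=\{y:(z/3,y)\in G\}$ satisfies (1.1) and (1.2). If $T$ is a $\delta/3$-minorant of $K$, take $Ax=3T(x,1)$.

The upper bounds in the last part now follow from Theorem 3.1. For the necessity of $B$-convexity, take $H_1=K$, where $K:X\to Y$ satisfies (1.1) and (1.2), and take $\operatorname{Gr}H_2=\{(0,0)\}$. Then $A-A(0)$ is a $2\delta$-minorant of $K$, so Theorem 3.1(b) applies.

For the exponent, put $c=1/(n+1)$. Choose $x^1,\dots,x^{n+1}\in B_X$ which span $X$ and have sum zero. The $n+2$ vectors $z_i=c(x^i,1)$ and $z_{n+2}=(0,-1)$ span $Z$ and have sum zero. They are therefore $\kappa$-spread for some $\kappa>0$. Build $K$ from them as in the $L_p$ case of Theorem 3.1(c).

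Put $H_1(x)=K(cx,c)$ and $H_2(0)=-cK(0,-1)$, with $H_2$ empty elsewhere. Then (i) and (ii) hold, and
$$H_1(0)-H_2(0)\subset(1+c)K(0)\ge_{2\varepsilon}0 .$$
A sandwich $A$ with error $\delta$ defines a linear $T$ by $T(cx,c)=Ax$. This operator satisfies $\|(Tz_i-y_{ia})^+\|\le\delta/c$ for all $i$ and $a$. By Proposition 2.5(b), $\delta$ is at least a constant multiple of $\varepsilon^{1/(n+2)}$. ∎

**EXAMPLE 3.4.** Let $Z=\ell_\infty^n$, the natural space for $n$ scalar constraints. Let $Y$ be infinite-dimensional and $q$-concave. Since $\beta_M\le(2\ln(2n)/M)^{1/2}$, Theorem 3.1(a) gives
$$m(\varepsilon)\le Cq\,\big(\ln(2n)/\ln(1/\varepsilon)\big)^{1/2}.$$
On the other hand, $\ell_1^N$ embeds isometrically in $\ell_\infty^{2^N}$. So the proof of Theorem 3.1(b), with $\kappa=\frac12$, gives $m(\varepsilon)\ge1/48$ once $n\ge2\varepsilon^{-6q}$. Thus stability is uniform when $\ln n=o(\ln1/\varepsilon)$, and it is lost when $n$ is a large power of $1/\varepsilon$.

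**EXAMPLE 3.5.** Without finite cotype, both extremes occur. If $Y=L_\infty$, then [5, Proposition 2.4], applied to $K+\varepsilon1$, gives $m(\varepsilon)\le\varepsilon$ for every $Z$.

Next take $N=2$ and replace (3.1) by $\max_{i,a}A_{ia}(y)$. Let $Y$ be the $\ell_2$-sum of the resulting spaces $Y_d$. This is a reflexive lattice. A unit vector and its negative are $1$-spread, so we may take $\gamma=\frac18$. The atoms of $Y_d$ have norm $d^{-1/p}$, and the last argument for Theorem 3.1(c) gives $m(\varepsilon)\ge\frac18$ for every $Z$ and every $\varepsilon$. Here stability fails with a single scalar constraint.

## 4. Alternate formulations.

The role of $B$-convexity is not an effect of allowing set values. It already appears when one asks whether an operator that is nearly a subgradient lies near a true subgradient.

**THEOREM 4.1.** (Subgradients) *Let $Y$ be $q$-concave. Let $P:Z\to Y$ be sublinear with $P(z)\le\|z\|e$, where $e\ge0$ and $\|e\|\le1$. Let $T_0$ be linear, with $P(z)\ge_\varepsilon T_0z$ for all $z\in B_Z$. Then*
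$$\operatorname{dist}(T_0,\partial P)\le Cq\beta_M(Z)$$
*in the operator norm.*

*If $Y$ and $Z$ are infinite-dimensional, there are such $P$ and $T_0$ for which this distance is at least $c(qM)^{1/s(Z)-1}$. For such spaces, therefore, the distance tends uniformly to zero with $\varepsilon$ exactly when $Z$ is $B$-convex. The constants $C$ and $c$ are absolute.*

PROOF. For the upper bound, apply Proposition 2.2 to the graph of $T_0$ over $B_Z$, and use its conclusion at both $z$ and $-z$.

For the lower bound, take $N$, $x_i$, $\Sigma$ and $u_\sigma$ as in the proof of Theorem 3.1(b), with words in the letters $\pm1$. Put
$$\gamma=\tfrac18N^{1/s(Z)-1},\qquad x_\sigma=\frac1N\sum_i\sigma_ix_i,\qquad f_\sigma(z)=\inf_{\tau\ge0}\big(\|z+\tau x_\sigma\|-\gamma\tau\big).$$
By (1.4), $\|x_\sigma\|\ge4\gamma$. So $f_\sigma$ is sublinear and $|f_\sigma(z)|\le\|z\|$.

If $f_\sigma(z)$ and $f_{\sigma'}(z)$ are both negative, then
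$$\|\tau x_\sigma-\tau'x_{\sigma'}\|<\gamma(\tau+\tau')$$
for some $\tau,\tau'\ge0$. For $\sigma\ne\sigma'$ this contradicts (1.4), since the words differ in more than $N/4$ places. So at most one $f_\sigma(z)$ is negative. Hence $P(z)=\sum f_\sigma(z)u_\sigma$ and $T_0=0$ satisfy the hypotheses, with $e=\sum u_\sigma$.

Let $T\in\partial P$, and let $Q_\sigma$ project onto the band generated by $u_\sigma$. Since $f_\sigma(-x_\sigma)\le-\gamma$, we have $Q_\sigma Tx_\sigma\ge\gamma u_\sigma$. Summing over $\sigma$ gives
$$\gamma e\le\frac1N\sum_i\sum_\sigma\sigma_iQ_\sigma Tx_i\le\frac1N\sum_i|Tx_i| .$$
Thus $\|T\|\ge\gamma$. ∎

The exact theorem of [5] asks only that the perturbation relation be lower semi-continuous at zero. The normalized form of this condition is
$$K(z)\cap B_Y\ne\emptyset\qquad\text{for all }z\in B_Z. \tag{4.1}$$
Define $\tilde m(\varepsilon)$ in the same way as $m(\varepsilon)$, with (4.1) in place of (1.1).

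**THEOREM 4.2.** (Open constraints) *Let $Y$ be an infinite-dimensional $L_p$, $1\le p<\infty$. Then $\tilde m(\varepsilon)\to0$ as $\varepsilon\to0$ if and only if $Z$ is finite-dimensional.*

PROOF. Let $\dim Z=n$, and take an Auerbach basis $a_i$. Choose an element of $B_Y$ in each of the $2n$ sets $K(\pm a_i)$. The sum of their moduli has norm at most $2n$, and it belongs to $K(z)+Y_+$ whenever $\|z\|\le1/n$. Rescaling gives $\tilde m\le2n^2m$, and Theorem 3.1(c) applies.

Since $\tilde m\ge m$, it remains to treat infinite-dimensional $B$-convex spaces $Z$. We use a truncation of the map of Kalton and Peck [11]. Fix $k\ge\exp(2/\varepsilon)$. For $x\in\ell_2^k$, put
$$(\Psi x)_i=x_i\,g(|x_i|),\qquad g(t)=\min\big(1,\varepsilon\ln^+(1/t)\big),\quad g(0)=1 .$$
The map $\Psi$ is odd, and $\|\Psi x\|\le\|x\|$. It sends each unit coordinate vector $f_i$ to zero. It fixes each vector $\sigma/\sqrt k$ with $\sigma\in\{\pm1\}^k$.

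Let $\zeta$ be a real random variable with mean zero and variance $a^2>0$. We have $|g(t)-g(a)|\le\varepsilon|\ln(t/a)|$ and $t|\ln(t/a)|\le t^2/a+a$. Hence
$$|\mathbb E\,\zeta g(|\zeta|)|=\big|\mathbb E\,\zeta\,(g(|\zeta|)-g(a))\big|\le2\varepsilon a .$$
Applying this in each coordinate, we obtain for finitely valued random vectors $x$
$$\|\mathbb E\Psi x\|\le2\varepsilon\,(\mathbb E\|x\|^2)^{1/2}\qquad\text{if }\mathbb Ex=0. \tag{4.2}$$

The space $Y$ contains an isometric copy of $L_p(\{\pm1\}^k)$ which is the range of a projection $\Pi$ of norm one. Let $r_i$ be the coordinate functions in this copy, and put $Rx=\sum x_ir_i$. By Khintchine's inequality,
$$A_p\|x\|\le\|Rx\|\le B_p\|x\|$$
for positive constants depending only on $p$. Take $U$, $V$ and $D$ from (B), put $c=1/(DB_p)$, and let
$$\operatorname{Gr}K=\operatorname{co}\{(z,\;cR\Psi Vz):z\in B_Z\}.$$
Then (4.1) holds, and (4.2) shows that $K(0)\subset2\varepsilon B_Y$.

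Let $T$ be a $\delta$-minorant of $K$. Put $S=\Pi TU/c$ and $\delta'=2\delta/c$. Since the graph is symmetric,
$$\|Sx-R\Psi x\|\le\delta'\qquad\text{for }\|x\|\le1 .$$
Taking $x=f_i$ shows that the numbers $\alpha_i=\int(Sf_i)\,r_i$ satisfy $|\alpha_i|\le\delta'$.

Now take $x=\sigma/\sqrt k$. Translate the function $Sx-Rx$ by $\sigma$ in the group $\{\pm1\}^k$, and average over $\sigma$. The result is
$$\Big\|k^{-1/2}\sum_i(\alpha_i-1)r_i\Big\|\le\delta'.$$
Hence $A_p(1-\delta')\le\delta'$. This bounds $\delta$ below by a positive number independent of $\varepsilon$. ∎

## 5. Conclusion.

The exact multiplier theorem makes no demand on the geometry of the constraint space, and it treats Slater's condition and openness alike. With values in an infinite-dimensional $L_p$, $p<\infty$, an error in norm separates these cases. Lower semi-continuity with a fixed bound gives stability only for finitely many constraints. Slater's condition gives it exactly for $B$-convex constraint spaces.

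Two matters are not settled here. We have not characterized the lattices without finite cotype for which one scalar constraint is stable; Example 3.5 shows that both behaviours occur. Also, when an infinite-dimensional $B$-convex space $Z$ does not have type $s(Z)$, Theorem 3.1 determines $m(\varepsilon)$ only in the form $(\log1/\varepsilon)^{1/s(Z)-1+o(1)}$.
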